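# Computational Complexity of Matrix Uncertainty Estimators for Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional regression with noisy covariates can be fitted by minimizing the $L_1$ norm subject to a bound on the gradient of the loss. For logistic, smooth hinge and smoothed quantile losses this matrix uncertainty estimator is defined by a nonconvex program, and the algorithms in use have no guarantee of finding it. In this work, we determine how hard it is to approximate. With $p$ covariates bounded by $B$ and an estimator of $L_1$ norm $R$, we match both its norm and its gradient bound within a factor $1+\epsilon$ in time $p^{O((1+B^2R^2)/\epsilon^2)}$, up to polynomial factors. The exponent involves neither the sample size nor the tuning parameters, and no sparsity or eigenvalue condition is needed. Under the gap exponential time hypothesis, this exponent is optimal for each of these losses at the standard tuning. For Gaussian covariates with arbitrary correlations, the time falls to a polynomial whose degree does not depend on $\epsilon$. The results also cover the generalized Dantzig selector.

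*Keywords:* Approximation scheme; Dantzig selector; Lipschitz loss; measurement error models.

## 1 Introduction

High-dimensional covariates in genetics and neuroimaging are often recorded with error, and the distribution of that error is seldom known. One response starts from the Dantzig selector (Candès and Tao, 2007), which minimizes the $L_1$ norm among coefficient vectors whose least squares gradient is small. Rosenbaum and Tsybakov (2010) let the bound on the gradient grow with the $L_1$ norm. Their matrix uncertainty selector needs only a bound on the size of the noise.

These estimators have since been carried beyond squared error. Lounici (2008) and James and Radchenko (2009) introduced generalized Dantzig selectors, whose statistical theory is still being refined (Nishiyama, 2026). Sørensen et al. (2018) added a measurement error term for generalized linear models. Ma and Kundu (2022) proposed the matrix uncertainty estimator for Lipschitz loss (MULL), and gave error bounds and sign consistency results for it.

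The guarantees for these estimators concern a global minimizer. For a nonquadratic loss the gradient is nonlinear, so the feasible set need not be convex even though the loss is. Existing implementations linearize the gradient and solve a sequence of linear programs, and Sørensen et al. (2018) point out that this iteration is not guaranteed to converge. Lounici (2008) remarks that his examples, which include logistic regression, can be handled by convex optimization. The Lasso analog of Ma and Kundu (2022) is convex, but it is a different estimator. To our knowledge, the literature contains neither an approximation scheme nor a hardness result for MULL.

The general tool for nonconvex problems on an $L_1$ ball is to enumerate Maurey's sparse approximations (Pisier, 1981; Barman, 2015). Here the gradient must be controlled to a fraction $\epsilon$ of the tuning parameter $\lambda$, and enumeration needs $p^{O(1/(\epsilon\lambda)^2)}$ candidates. At the standard tuning $\lambda\asymp\sqrt{\log p/n}$, this is exponential in the sample size.

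In this article, we ask whether MULL can actually be computed. We make three contributions: (i) an approximation scheme for arbitrary bounded designs, in which $\lambda$ disappears from the exponent; (ii) an algorithm of fixed polynomial degree for Gaussian covariates, the setting of Ma and Kundu (2022); and (iii) a conditional lower bound that matches the exponent in (i) for every nondegenerate loss in our class. Under the exponential time hypothesis, (iii) also rules out any polynomial time reduction of the exact logistic problem to an efficiently solvable convex program.

Our method builds on known ideas. We use a lifted linear program in the manner of Sherali and Adams (1990), and round it by conditioning, as in Barak et al. (2011) and Raghavendra and Tan (2012). The smoothness condition is that of Bach (2010). The last step is a forward stagewise version (Efron et al., 2004) of the principle of Brøndsted and Rockafellar (1965). The new ingredient is a potential function of initial size $O(\lambda)$ whose decrease controls the rounding error. It turns the additive guarantee usual for conditioning into one relative to $\lambda$.

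The rest of the article is organized as follows. Section 2 defines the problem and states the results. Section 3 gives the algorithm, and Section 4 discusses its limitations. Proofs are in the Appendix.

## 2 Approximation Methods with Lipschitz Losses

We consider data $(w_i,y_i)\in\mathbb R^p\times\mathcal Y$, $i=1,\dots,n$, with $p\ge2$ and $|w_{ij}|\le B$. For a fixed loss $f$, write $F_i=f(\cdot\,;y_i)$ and $\psi_i=F_i'$. The empirical loss is $\mathcal L(\beta)=n^{-1}\sum_iF_i(w_i^T\beta)$, with gradient $S(\beta)=n^{-1}\sum_i\psi_i(w_i^T\beta)w_i$. For $\lambda>0$ and $\gamma\ge0$, the feasible set and the MULL estimator are
$$
\mathbb C(\lambda,\gamma)=\{\beta:\|S(\beta)\|_\infty\le\lambda+\gamma\|\beta\|_1\},\qquad \hat\beta\in\arg\min_{\beta\in\mathbb C(\lambda,\gamma)}\|\beta\|_1. \tag{1}
$$
The case $\gamma=0$ is the generalized Dantzig selector. We make the following assumptions.

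*(A1)* Each $F=f(\cdot\,;y)$ is nonnegative, $L$-Lipschitz and three times continuously differentiable, with $F''>0$ and $|F'''|\le\kappa F''$.

*(A2)* The derivative $F'$ can be evaluated in time polynomial in the size of its arguments and the number of bits required.

These hold for the logistic loss with $\kappa=1$, and for the smooth hinge loss $\frac12(1-yt)+\frac12\sqrt{(1-yt)^2+\sigma^2}$ with $\kappa=3/(2\sigma)$. They hold for the conquer quantile loss with logistic kernel and bandwidth $h$, with $\kappa=1/h$. Assumption (A1) implies $F''\le M:=\kappa L$.

The feasible set is closed and contains the minimizers of $\mathcal L+\lambda\|\cdot\|_1$, so $\hat\beta$ exists. We write $R=\|\hat\beta\|_1$. Whenever the true coefficient $\beta^*$ is feasible, $R\le\|\beta^*\|_1$.

**Definition 2.1.** For $0<\epsilon\le1$, a vector $\tilde\beta$ is an *$\epsilon$-solution* if
$$\|\tilde\beta\|_1\le(1+\epsilon)R\quad\text{and}\quad\|S(\tilde\beta)\|_\infty\le(1+\epsilon)(\lambda+\gamma R).$$

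When $R>0$ the constraint in (1) is active, so $\lambda+\gamma R=\|S(\hat\beta)\|_\infty$. Throughout, "poly" denotes a polynomial in the input length and in $B$, $R$, $1/\lambda$ and $1/\epsilon$.

### 2.1 Case with Bounded Covariates

In this section the data are arbitrary. For a trial radius $r>0$, put
$$
\eta=\frac{\epsilon}{10},\quad \Lambda=\lambda+\gamma r,\quad H=\max(1,\kappa Br),\quad \delta=\frac{\eta^2\Lambda r}{24LH},\quad m=\Big\lceil\frac{48H^2}{\eta^2}\Big\rceil. \tag{2}
$$
Let $D_i(u,v)=F_i(u)-F_i(v)-\psi_i(v)(u-v)$ be the Bregman divergence of the loss. We first look for a coefficient vector and a gradient that are nearly compatible.

**Definition 2.2.** A pair $(b,g)$ is *good* at radius $r$ if $\|b\|_1\le r$, $\|g\|_\infty\le(1+\eta)\Lambda$, and there are $v_1,\dots,v_n$ with
$$
g=\frac1n\sum_i\psi_i(v_i)w_i,\qquad \frac1n\sum_iD_i(w_i^Tb,v_i)\le\frac{\eta^2\Lambda r}{2}. \tag{3}
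$$

A good pair can be repaired by the following *stagewise correction*. Start from $\beta=b$. While some coordinate has $|S_j(\beta)-g_j|>\eta\Lambda$, move $\beta_j$ by $\eta\Lambda/(MB^2)$ against the sign of $S_j(\beta)-g_j$.

**Lemma 2.1.1.** *Started from a good pair, the stagewise correction stops after steps of total length at most $\eta r$.*

To find a good pair, we relax (1). Let $\mathcal A=\{0,\pm re_1,\dots,\pm re_p\}$ and $\mathcal U=\delta\mathbb Z\cap[-Br,Br]$. Every point of the $L_1$ ball of radius $r$ is the mean of a distribution on $\mathcal A$, and the relaxation imitates $m$ draws from such a distribution.

**Definition 2.3.** A solution of $\mathrm{LP}(r)$ consists of a law for $(a_1,\dots,a_m)\in\mathcal A^m$ and, for each $i$ separately, a conditional law for $U_i\in\mathcal U$ given $(a_1,\dots,a_m)$. With probability one, these must satisfy

(a) $\big|E(w_i^Ta_{t+1}\mid U_i,a_1,\dots,a_t)-U_i\big|\le\delta$ for all $i$ and $0\le t<m$;

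(b) $\|g_m\|_\infty\le(1+\eta)\Lambda$, where $g_t=n^{-1}\sum_iE\{\psi_i(U_i)\mid a_1,\dots,a_t\}\,w_i$.

The relaxation is inexact because $E\psi_i(U_i)$ differs from $\psi_i(EU_i)$. To measure this, drop the index $i$. For a finitely supported $U$, set $v=\psi^{-1}(E\psi(U))$ and
$$
G(U)=D(EU,v),\qquad C(U)=\mathrm{Cov}(U,\psi(U)),\qquad J(U)=\min_xE\,D(x,U).
$$
Here $G$ is the error that enters (3), and $J$ is the Bayes risk of predicting $U$. The next lemma shows that if $G$ is large, then one more draw substantially reduces $J$.

**Lemma 2.1.2.** *(i) We have $0\le J\le C$ and $G\le C\min\{1,\kappa^2C/F''(v)\}$.*

*(ii) Let $\xi$ be a function of a finitely supported random element $a$, with $\kappa|\xi|\le H$ for some $H\ge1$ and $|E(\xi\mid U)-U|\le\delta$. Then*
$$G(U)\le4H^2\{J(U)-E\,J(U\mid a)\}+4L\delta,$$
*where $J(U\mid a)$ is computed under the conditional law.*

The gradient constraint forces the average of $J(U_i)$ to be $O(\Lambda r)$ before any conditioning. This is why the number of draws does not depend on $\Lambda$.

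**Lemma 2.1.3.** *If $r\ge R$, then $\mathrm{LP}(r)$ is feasible. For any $r$ and any solution of $\mathrm{LP}(r)$, put $b_t=E(a_{t+1}\mid a_1,\dots,a_t)$. Then $(b_t,g_t)$ is good for some $t<m$ and some history $(a_1,\dots,a_t)$ of positive probability.*

We can now state the main result.

**Theorem 2.1.1.** *Assume (A1)–(A2). For every dataset, an $\epsilon$-solution can be computed deterministically in time*
$$\mathrm{poly}\cdot p^{\,O(\max(1,\kappa BR)^2/\epsilon^2)}.$$
*If $\gamma>0$, then with an additional factor polynomial in $\gamma$ and $1/\gamma$, one can compute a point of $\mathbb C(\lambda,\gamma)$ itself whose $L_1$ norm is at most $R+\epsilon(R+\lambda/\gamma)$.*

**Remark 2.1.1.** The algorithm does not need to know $R$. The exponent contains no lower bound on $F''$, which for the logistic loss would be exponentially small in $BR$. For features such as partial correlations we have $B=1$, so the time is polynomial for fixed $\epsilon$ and bounded $R$.

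### 2.2 Case with Gaussian Covariates

We now take $w_i=x_i+u_i$ with independent centered Gaussian covariates and errors, so that $w_i\sim N(0,\Sigma_w)$. Then $B$ is of order $\sqrt{\log(np)}$, and Theorem 2.1.1 gives quasi-polynomial time. We can do better, because a convex fit locates almost all the linear predictors of $\hat\beta$. Fix positive constants $R^*$, $M_1$ and $\phi$, and let $n\to\infty$.

*(A3)* The $w_i$ are independent $N(0,\Sigma_w)$ with $\max_j(\Sigma_w)_{jj}\le1$. At least $0.9n$ of the responses satisfy $F_i''(0)\ge M_1$. Further, $\log p=o(\sqrt n)$, $\lambda\ge\sqrt{\phi\log p/n}$ and $(\lambda+\gamma)\log n\to0$.

The condition on the responses is automatic for the two classification losses. No model for $y_i$ is assumed, and $\Sigma_w$ may be singular. Let $\bar\beta$ minimize $\mathcal L$ over $\|\beta\|_1\le R^*$ up to additive error $\lambda$, and put $\rho=\eta/(6\kappa)$.

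**Lemma 2.2.1.** *Assume (A1) and (A3), and fix $\epsilon$. Outside an event of probability tending to zero, $R\le R^*$ implies*
$$\frac1n\sum_i\big(|w_i^T(\hat\beta-\bar\beta)|-\rho\big)_+\le\frac{4R^{*2}\log(2p)}{n\rho}.$$

We can therefore confine each $U_i$ to a short interval, and no conditioning is needed.

**Theorem 2.2.1.** *Assume (A1)–(A3), and fix $\epsilon$. There is a polynomial time algorithm, of degree independent of $\epsilon$ and $R^*$, that returns an $\epsilon$-solution whenever $R\le R^*$, outside an event of probability tending to zero.*

### 2.3 Matching Lower Bounds

We next show that the exponent in Theorem 2.1.1 cannot be improved for general designs. Consider 3-CNF formulas with $N$ variables and $O(N)$ clauses. The exponential time hypothesis (ETH) says that satisfiability cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001). Call a formula *$\delta_0$-far* if every assignment violates at least a fraction $\delta_0$ of its clauses. Gap-ETH says that, for some $c_0,\delta_0>0$, satisfiable formulas cannot be distinguished from $\delta_0$-far ones in time $O(2^{c_0N})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

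Call a formula *regular* if each clause has three distinct variables and each variable occurs five times. The linear-size reductions of Papadimitriou and Yannakakis (1991) and Feige (1998) allow us to assume regularity in Gap-ETH, after changing the constants. Combined with the PCP theorem of Dinur (2007), they also give a polynomial time map from formulas of size $N_0$ to regular formulas with $N_0\log^{O(1)}N_0$ variables. This map preserves satisfiability and makes unsatisfiable formulas $\delta_0$-far, for an absolute $\delta_0>0$.

*(A4)* Some rational response $y_0$ has $\partial f(0;y_0)\ne0$. The tuning is $\lambda=\sqrt{\phi_1\log p/n}$ and $\gamma=\sqrt{\phi_2\log n/n}$, for fixed rational $\phi_1>0$ and $\phi_2\ge0$.

The first condition only excludes losses for which $\hat\beta$ is always zero. The second is the tuning of Ma and Kundu (2022).

**Lemma 2.3.1.** *Assume (A1), (A2) and (A4), and fix $\delta_0>0$. There are constants $r_0,c_1,\tau_0>0$ with the following property. Take a regular formula with $N$ variables, an integer $B\ge1$, and a perfect square $K\le N/3$ such that $\tau:=B/\sqrt K\le\tau_0$. Put $\epsilon=c_1\tau$. In time $2^{O(N/K+K)}$ one can construct a dataset with $|w_{ij}|\le B$ such that:*

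*(i) if the formula is satisfiable, then $R\le r_0$;*

*(ii) if it is $\delta_0$-far, then every $\beta$ with $\|\beta\|_1\le(1+\epsilon)r_0$ has $\|S(\beta)\|_\infty>(1+2\epsilon)(\lambda+\gamma r_0)$.*

The construction splits the formula into blocks and lists the assignments of each block, a standard device (Chen et al., 2006). Consistent assignments give the linear predictor the largest variance. The third derivative of the loss converts that variance into a shift of one gradient coordinate.

**Theorem 2.3.1.** *Assume (A1), (A2) and (A4). There are constants $R^*,c,C>0$ such that the following hold even for data with $R\le R^*$.*

*(i) Under Gap-ETH, for every integer $B\ge1$ and every $0<\epsilon\le c$, no algorithm finds an $\epsilon$-solution for all data with $|w_{ij}|\le B$ in time $O\big((np)^{cB^2/\epsilon^2}\big)$.*

*(ii) Under ETH, no algorithm that takes $\epsilon$ as input finds an $\epsilon$-solution for all data with $|w_{ij}|\le1$ in time $(np)^{O(1+\epsilon^{-2}/\log^C(2/\epsilon))}$.*

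**Remark 2.3.1.** For a fixed loss and $R\le R^*$, the optimal exponent under Gap-ETH is thus $\Theta(B^2/\epsilon^2)$. Letting $B$ grow shows that there is no polynomial time approximation scheme for unbounded designs. The bound applies in particular to polynomially many iterations of the usual linearization method, from any efficiently computed starting point.

## 3 Computations

### 3.1 Computational Algorithm for Bounded Covariates

The relaxation $\mathrm{LP}(r)$ is a linear program. Its variables are the probabilities $\mu(\mathbf a)\ge0$ and $\mu_i(u,\mathbf a)\ge0$, for $\mathbf a\in\mathcal A^m$ and $u\in\mathcal U$. They satisfy $\sum_{\mathbf a}\mu(\mathbf a)=1$ and $\sum_u\mu_i(u,\mathbf a)=\mu(\mathbf a)$, and conditions (a) and (b) become
$$
\Big|\sum_{a_{t+1},\dots,a_m}\mu_i(u,\mathbf a)(w_i^Ta_{t+1}-u)\Big|\le\delta\sum_{a_{t+1},\dots,a_m}\mu_i(u,\mathbf a),
$$
$$
\Big\|\frac1n\sum_{i,u}\mu_i(u,\mathbf a)\psi_i(u)w_i\Big\|_\infty\le(1+\eta)\Lambda\,\mu(\mathbf a).
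$$
The algorithm has three steps.

1. If $\|S(0)\|_\infty\le(1+\eta)\lambda$, return $\tilde\beta=0$ and set $r=0$.
2. Otherwise start from $r=\eta\lambda/\{2(MB^2+\gamma)\}$, and multiply $r$ by $1+\eta$ until $\mathrm{LP}(r)$ is feasible.
3. Run the stagewise correction from every pair $(b_t,g_t)$ of the solution found. Abandon a run when its total step length exceeds $2\eta r$. Return the endpoint $\tilde\beta$ of any run that stops.

### 3.2 Computational Algorithm for Gaussian Covariates

Take $B=\max|w_{ij}|$. Set $c_i=0$ if $Br\le\rho$, and $c_i=w_i^T\bar\beta$ otherwise. Let $\mathcal U_i$ be a grid in $[c_i-\rho,c_i+\rho]$ that comes within $\delta$ of each point of this interval. We replace $\mathrm{LP}(r)$ by the following program $\mathrm{LP}'(r)$. Find $b$ with $\|b\|_1\le r$, and a law for each $U_i$ on $\mathcal U_i$, such that
$$
\frac1n\sum_i|w_i^Tb-EU_i|\le2\delta,\qquad \|g\|_\infty\le(1+\eta)\Lambda,\qquad \frac1n\sum_iE\{U_i\psi_i(U_i)\}\le2\Lambda r,
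$$
where $g=n^{-1}\sum_iE\psi_i(U_i)w_i$. Step 2 is abandoned if $r$ exceeds $2R^*$, and Step 3 uses the single pair $(b,g)$.

### 3.3 Numerical Precision

The proofs use exact values of $\psi_i$, but inverse polynomial accuracy suffices. The feasible points exhibited in the proofs satisfy each constraint involving $\psi_i$ with inverse polynomial slack. We may therefore use rational approximations and tighten these constraints by half that slack. Gaussian covariates can be rounded in the same way.

In the stagewise correction, an error of $\eta\lambda/50$ in $S_j-g_j$ raises the bound on the total length to $\eta r/0.96$, and the bound on the final gradient to $(1+2.02\eta)\Lambda$. Step 3 and inequality (7) below allow for this. The factor 2 in the starting radius allows for the same error in Step 1.

## 4 Discussions

In this paper, we showed that the nonconvex MULL program has an approximation scheme on bounded designs, identified the optimal exponent, and removed the dependence of the exponent on accuracy for Gaussian designs. Since no restricted eigenvalue condition is used, the upper bounds apply to strongly correlated features.

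The results have several limitations. An $\epsilon$-solution approximates the norm and gradient bound of $\hat\beta$, and need not be close to $\hat\beta$ as a vector. The constants in (2) are too large for practical use of the general scheme, and we report no experiments. The lower bound uses worst-case designs, so it does not conflict with good performance of linearization in simulations. Finally, (A1) excludes conquer losses with Gaussian or compactly supported kernels. The complexity for those kernels, and of exact computation on Gaussian designs, is left for future work.

## Appendix: Proofs

We first record three consequences of (A1); see also Bach (2010, Proposition 1). Since $|(\log F'')'|\le\kappa$,
$$e^{-\kappa|z|}F''(v)\le F''(v+z)\le e^{\kappa|z|}F''(v). \tag{4}$$
Integrating the lower bound over $z$ and using $\int F''\le2L$ gives $F''\le\kappa L$. Integrating the upper bound twice gives
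$$D(v+z,v)\le F''(v)z^2\quad\text{if }\kappa|z|\le1. \tag{5}$$
Comparing the integral remainders in Taylor's formula for $\psi$ and for $F$ gives
$$|\psi(u)-\psi(v)-F''(v)(u-v)|\le\kappa D(u,v)\le\kappa\{\psi(u)-\psi(v)\}(u-v). \tag{6}$$
The last step uses $D(u,v)+D(v,u)=\{\psi(u)-\psi(v)\}(u-v)$. Note also that $D(\cdot,v)$ is convex and $2L$-Lipschitz.

### A.1 Proof of Lemma 2.1.1

The function $Q(\beta)=n^{-1}\sum_iD_i(w_i^T\beta,v_i)$ is nonnegative and has gradient $S(\beta)-g$. Its second derivative along any coordinate is at most $MB^2$. A step of length $\Delta=\eta\Lambda/(MB^2)$ therefore lowers $Q$ by at least $\Delta\eta\Lambda-MB^2\Delta^2/2=\Delta\eta\Lambda/2$. By (3), the total length is at most $2Q(b)/(\eta\Lambda)\le\eta r$. ∎

### A.2 Proof of Lemma 2.1.2

We may assume $C>0$, since otherwise $U$ is constant.

(i) The derivative of $x\mapsto E\,D(x,U)$ is $\psi(x)-\psi(v)$, so $J=E\,D(v,U)$. Hence
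$$C=E[\{\psi(U)-\psi(v)\}(U-v)]=J+E\,D(U,v).$$
This gives $J\le C$, and Jensen's inequality gives $G\le C$. Put $\vartheta=\kappa^2C/F''(v)$. Taking expectations in (6) yields $F''(v)|EU-v|\le\kappa C$, that is, $\kappa|EU-v|\le\vartheta$. If $\vartheta\le1$, then (5) gives $G\le F''(v)\vartheta^2/\kappa^2=\vartheta C$.

(ii) Put $\alpha=\min(1,\vartheta)/(2H^2)$. After observing $a$ we may predict $v+\alpha\xi$, so
$$
E\,J(U\mid a)\le E\,D(v+\alpha\xi,U)=J+E\,D(v+\alpha\xi,v)-\alpha E[\xi\{\psi(U)-\psi(v)\}].
$$
Since $\kappa|\alpha\xi|\le1$, inequality (5) bounds the middle term by $\alpha^2H^2F''(v)/\kappa^2=\alpha^2H^2C/\vartheta\le\alpha C/2$. Conditioning on $U$ shows that the last expectation is at least $C-2L\delta$. Therefore
$$4H^2\{J-E\,J(U\mid a)\}\ge4H^2\alpha(C/2-2L\delta)\ge C\min(1,\vartheta)-4L\delta,$$
and part (i) finishes the proof. ∎

### A.3 Proof of Lemma 2.1.3

Suppose $r\ge R$. Take the $a_t$ independent with mean $\hat\beta$, and let $U_i$ be a fixed grid point within $\delta$ of $w_i^T\hat\beta$. Condition (a) holds. So does (b), because $\|g_m\|_\infty\le\|S(\hat\beta)\|_\infty+BM\delta\le(1+\eta^2/24)\Lambda$.

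Now take any solution. Then $\|b_t\|_1\le r$, and $\|g_t\|_\infty\le(1+\eta)\Lambda$ because $g_t$ is a conditional expectation of $g_m$. Define
$$\Phi_t=\frac1n\sum_iE\,J(U_i\mid a_1,\dots,a_t)\ge0,$$
where the $i$th term uses the loss $F_i$. By Lemma 2.1.2(i) and condition (a) with $t=0$,
$$
\Phi_0\le\frac1n\sum_i\mathrm{Cov}(w_i^Ta_1,\psi_i(U_i))+2L\delta
=E\langle g_1-g_0,a_1\rangle+2L\delta\le2(1+\eta)\Lambda r+2L\delta\le3\Lambda r.
$$
Let $\psi_i(v_{it})=E\{\psi_i(U_i)\mid a_1,\dots,a_t\}$ and $\Gamma_t=n^{-1}\sum_iD_i(w_i^Tb_t,v_{it})$. By (a), $w_i^Tb_t$ is within $\delta$ of $E(U_i\mid a_1,\dots,a_t)$. Hence $D_i(w_i^Tb_t,v_{it})\le G(U_i\mid a_1,\dots,a_t)+2L\delta$.

Apply Lemma 2.1.2(ii) conditionally on $a_1,\dots,a_t$, with $a=a_{t+1}$ and $\xi=w_i^Ta_{t+1}$. This gives $E\Gamma_t\le4H^2(\Phi_t-\Phi_{t+1})+6L\delta$. Summing over $t$ and using (2),
$$\frac1m\sum_{t<m}E\Gamma_t\le\frac{12H^2\Lambda r}{m}+6L\delta\le\frac{\eta^2\Lambda r}{2}.$$
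Some history therefore satisfies (3). ∎

### A.4 Proof of Theorem 2.1.1

We have $\|S(0)\|_\infty\le\lambda+\gamma R+MB^2R$. If Step 1 does not return, then $R>\eta\lambda/(MB^2+\gamma)$, so Step 2 starts below $R$. By Lemma 2.1.3 it ends with $r\le(1+\eta)R$. By Lemmas 2.1.1 and 2.1.3, some run in Step 3 stops. In all cases the output satisfies
$$\|\tilde\beta\|_1\le(1+2\eta)r,\qquad\|S(\tilde\beta)\|_\infty\le(1+3\eta)\Lambda,\qquad r\le(1+\eta)R. \tag{7}$$
Since $(1+3\eta)(1+\eta)\le1+\epsilon$, it is an $\epsilon$-solution.

The number of radii is poly, and $|\mathcal U|\le1+48BLH/(\eta^2\lambda)$. Each linear program thus has size $\mathrm{poly}\cdot(2p+1)^m$. There are at most $(2p+1)^m$ runs, each with at most $1+2MB^2r/\lambda$ steps. This proves the time bound.

For $\gamma>0$, put $r'=r+5\eta\Lambda/\gamma$ and $\nu=\eta\lambda/(2r')$. Then
$$\|\tilde\beta\|_1\le r'\le R+7\eta(R+\lambda/\gamma),\qquad\lambda+\gamma r'=(1+5\eta)\Lambda.$$
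For $\zeta\in[0,1]$, let $\beta(\zeta)$ minimize $\mathcal L(\beta)-\zeta\langle S(\tilde\beta),\beta\rangle+\frac\nu2\|\beta-\tilde\beta\|_2^2$. Then $\beta(1)=\tilde\beta$, and the path is Lipschitz in $L_2$ with constant $\|S(\tilde\beta)\|_2/\nu$. As long as $\|\beta(\zeta)\|_1\le r'$, stationarity gives
$$\|S(\beta(\zeta))\|_\infty\le\zeta(1+3\eta)\Lambda+\eta\lambda.$$
Decrease $\zeta$ from 1 until $\|\beta(\zeta)\|_1=r'$ or $\zeta=0$. In either case the constraint in (1) holds with slack at least $\eta\lambda$.

The objectives have condition number at most $1+MB^2p/\nu$. Gradient descent on a polynomially fine grid of $\zeta$ therefore finds a feasible point of norm at most $r'+\eta\lambda/\gamma$, as required. ∎

### A.5 Proof of Lemma 2.2.1

We use Gaussian concentration, symmetrization and contraction (Boucheron et al., 2013). Write $\|h\|_\Sigma^2=h^T\Sigma_wh$ and $\rho_0=\rho/\{4\sqrt{\log(2n)}\}$. All vectors $h$ below have $\|h\|_1\le2R^*$.

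*Vectors with $\|h\|_\Sigma\le\rho_0$.* Fix $k$ indices and a sign for each. The supremum over these $h$ of the corresponding sum $\sum\pm w_i^Th$ has mean at most $2R^*\sqrt{2k\log(2p)}$. It exceeds its mean by $2k\rho_0\sqrt{\log(2n)}=k\rho/2$ with probability at most $(2n)^{-2k}$. There are at most $(2n)^k$ choices of indices and signs. So with probability at least $1-1/n$, all such $h$ satisfy
$$
\sum_i(|w_i^Th|-\rho)_+\le\max_{k\ge0}\Big\{2R^*\sqrt{2k\log(2p)}-\frac{k\rho}2\Big\}\le\frac{4R^{*2}\log(2p)}{\rho}.
$$
It remains to show that $\|\bar\beta-\hat\beta\|_\Sigma\le\rho_0$.

*Vectors with $\|h\|_\Sigma>\rho_0$.* Let $\chi(t)=\min\{1,(8|t|/\rho_0-1)_+\}$. Then $E\chi(w_1^Th)\ge P(|N(0,1)|\ge1/4)>0.8$. Moreover,
$$E\sup_h\Big|\frac1n\sum_i\chi(w_i^Th)-E\chi(w_1^Th)\Big|=O\Big(\frac{R^*}{\rho_0}\sqrt{\frac{\log p}{n}}\Big)\to0.$$
With probability tending to one, every such $h$ therefore has $|w_i^Th|\ge\rho_0/8$ for at least half of the indices.

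Also $\max_jn^{-1}\sum_i|w_{ij}|\le1$ with probability tending to one. On that event, $|w_i^T\hat\beta|\le10R^*$ for at least $0.9n$ indices.

If $h=\bar\beta-\hat\beta$ had $\|h\|_\Sigma>\rho_0$, then at least $0.3n$ indices would have both properties together with $F_i''(0)\ge M_1$. By (4), each of them has
$$D_i(w_i^T\bar\beta,w_i^T\hat\beta)\ge\tfrac12M_1e^{-\kappa(10R^*+\rho_0/8)}(\rho_0/8)^2,$$
which is at least a constant times $1/\log n$. On the other hand,
$$
\frac1n\sum_iD_i(w_i^T\bar\beta,w_i^T\hat\beta)=\mathcal L(\bar\beta)-\mathcal L(\hat\beta)-\langle S(\hat\beta),h\rangle\le\lambda+2R^*(\lambda+\gamma R^*)=o(1/\log n).
$$
This is a contradiction for large $n$. ∎

### A.6 Proof of Theorem 2.2.1

We first show that any solution of $\mathrm{LP}'(r)$ gives a good pair. Its constraints imply
$$\frac1n\sum_iC(U_i)\le2\Lambda r-\langle g,b\rangle+2L\delta\le4\Lambda r.$$
Let $\psi_i(v_i)=E\psi_i(U_i)$. Both $U_i$ and $v_i$ lie in an interval of length $2\rho$, so (4) gives $C(U_i)\le e^{2\kappa\rho}F_i''(v_i)\rho^2\le\eta^2F_i''(v_i)/(16\kappa^2)$. By Lemma 2.1.2(i),
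$$\frac1n\sum_iD_i(w_i^Tb,v_i)\le\frac{\eta^2}{16}\cdot4\Lambda r+4L\delta\le\frac{\eta^2\Lambda r}2.$$

We next show feasibility for $r\ge R$. Take $b=\hat\beta$, and let $U_i$ be the point of $\mathcal U_i$ nearest to $w_i^T\hat\beta$. If $Br\le\rho$, every rounding error is at most $\delta$. Otherwise $r/H\ge\rho/B$, so $\delta$ is at least a constant times $\lambda/B$. With probability tending to one, $B\le2\sqrt{\log(2np)}$, and then the bound of Lemma 2.2.1 is $o(\delta)$ by (A3). In both cases the first constraint holds. The other two follow from
$$\|g\|_\infty\le\Lambda+2BM\delta\le(1+\eta^2/12)\Lambda,\qquad\frac1n\sum_iU_i\psi_i(U_i)\le\langle g,\hat\beta\rangle+2L\delta\le1.1\Lambda r.$$
The first paragraph of A.4 now applies. Projected gradient descent computes $\bar\beta$ in polynomial time, and $\mathrm{LP}'(r)$ has $O(p+n+n\rho/\delta)$ variables. All the degrees are independent of $\epsilon$ and $R^*$. ∎

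### A.7 Proof of Lemma 2.3.1

All responses equal $y_0$, and $F=f(\cdot\,;y_0)$. Since $F''$ is positive and integrable, there is a rational $\theta>0$ with $F'''(\theta)\ne0$. Let $\varsigma$ be the sign of $F'''(\theta)$, and put $\mu=|F'''(\theta)|/2$. Fix rationals $A\ge M(1+\kappa)$ and $\mu'\in((1-\delta_0/8)\mu,\mu)$, and set
$$r_0=2+\theta,\qquad\Lambda_0=A\tau^2.$$
Implied constants below do not depend on $c_1$, $B$, $K$ or the formula, and $o(\cdot)$ refers to $\tau\to0$. We choose $c_1$ small first, and then $\tau_0$. Note that $1/K\le\tau^2$.

*Step 1: blocks and labels.* Add fewer than $K$ disjoint copies of a regular formula with three variables and five clauses, so that the number $N'$ of variables is divisible by $3K$. Such a formula is satisfiable, since its clauses exclude at most five of the eight assignments. We have $N'\le2N$, and a $\delta_0$-far formula remains $\delta_0/2$-far.

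Split the clauses into $K$ equal blocks, and likewise the variables. The occurrences of variables in clauses form a bipartite multigraph on these $2K$ blocks, regular of degree $s=5N'/K$. By König's theorem it splits into $s$ perfect matchings, which can be found in polynomial time. Index the edges of matching $t$ by $(t,k)$, $k=1,\dots,K$, and let $(t,k(\ell,t))$ be the one that meets block $\ell$.

A *label* of a block is a vector $a\in\{\pm1\}^s$ of truth values on its edges. For a clause block it must satisfy each clause of the block. For a variable block it must be constant on the occurrences of each variable. Every block also has the null label $a=0$.

Let $\mathcal X$ be the set of nonnegative vectors $x=(x_{\ell,a})$ with $\sum_ax_{\ell,a}=1/K$ for each $\ell$. Define
$$z_{t,k}=\frac K2\sum_{\ell:\,k(\ell,t)=k}\ \sum_ax_{\ell,a}a_t\in[-1,1],\qquad q(x)=\frac1{sK}\sum_{t,k}z_{t,k}^2.$$
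A satisfying assignment gives a point of $\mathcal X$ with $q=1$.

In the far case, $q\le1-\delta_0/8$ on $\mathcal X$. Indeed $q$ is convex, so it suffices to consider one label per block. Read an assignment from the variable blocks, choosing arbitrary values in null blocks. Each violated clause has an edge whose two labels disagree or include a null label, and there $z_{t,k}^2\le1/4$. These edges form a fraction at least $\delta_0/6$ of all edges.

*Step 2: weighted rows.* There is a column for each pair $(\ell,a)$, and two more columns indexed by $\star$ and $0$. We first give the rows real weights, and write $\bar S(\beta)$ for the weighted sum of $\psi(w^T\beta)w$.

For each $t\le s$ and $\sigma\in\{\pm1\}^K$ there is a *main row* of weight $1/(s2^K)$, with entries
$$w_\star=1,\qquad w_0=\varsigma\tau,\qquad w_{\ell,a}=\tfrac B2\,\sigma_{k(\ell,t)}a_t.$$
Let $E$ denote the average over the main rows, and put $Z(x)=\sum_{\ell,a}w_{\ell,a}x_{\ell,a}$. For $x\in\mathcal X$ we have $Z(x)=(B/K)\sum_k\sigma_kz_{t,k}$. Averaging over one sign shows that, for any Lipschitz function $\varphi$,
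$$|E\{w_{\ell,a}\,\varphi(Z(x))\}|\le\mathrm{Lip}(\varphi)\,\tau^2/2. \tag{8}$$
Also $EZ=0$, $EZ^2=\tau^2q(x)$ and $EZ^4\le3\tau^4$. Apply Taylor's formula separately on $|Z|\le\sqrt\tau$ and on its complement. Since $F'''$ is bounded and continuous, we obtain, uniformly on $\mathcal X$,
$$E\psi(\theta+Z(x))=\psi(\theta)+\varsigma\mu\tau^2q(x)+o(\tau^2). \tag{9}$$

The other rows come in pairs $\pm e\mathbf 1_I$, for a set $I$ of columns and a scale $e\le1$. With weights $\pi_\pm$, such a pair adds
$$P(z)=e\{\pi_+\psi(ez)-\pi_-\psi(-ez)\},\qquad z=\sum_{j\in I}\beta_j,$$
to each coordinate of $\bar S$ in $I$. Fix a rational $e_0\in(0,1]$ with $|\psi(t)-\psi(0)|\le|\psi(0)|/2$ for $|t|\le e_0r_0$. On this range $\psi$ has constant sign and is bounded away from zero, so the following pairs exist.

- For the columns of each block $\ell$, take scale $e_0$ and weights of order $K^4$ with $P_\ell(1/K)=0$.
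- For column $\star$, take scale $e_0$ and weights of order $K^4$ with $P_\star(\theta)=-\psi(\theta)$.
- For column $0$, take scale $\tau$ and weights $O(1)$ with $P_0(0)=-\varsigma\tau\psi(\theta)-\Lambda_0-\mu'\tau^3$.

On $[-2r_0,2r_0]$, the slopes of $P_\ell$ and $P_\star$ are at least a constant times $K^4$. The slope of $P_0$ is $O(\tau^2)$.

*Step 3: satisfiable formulas.* Take $\beta_\star=\theta$, $\beta_0=0$ and label coordinates $x\in\mathcal X$ with $q(x)=1$. Then $\|\beta\|_1=r_0$. By (8), $|\bar S_{\ell,a}|\le M\tau^2/2$. Taylor's formula gives $|\bar S_\star|\le\kappa M\tau^2/2$. By (9), $\bar S_0=-\Lambda_0+(\mu-\mu')\tau^3+o(\tau^3)$. Hence
$$\|\bar S(\beta)\|_\infty\le\Lambda_0-\tau^4. \tag{10}$$

*Step 4: far formulas.* We show that no $\beta$ satisfies
$$\|\beta\|_1\le(1+\epsilon)r_0,\qquad\|\bar S(\beta)\|_\infty\le(1+3\epsilon)\Lambda_0. \tag{11}$$
Suppose that one does, and let $u$ be its linear predictor on the main rows. The null label of block $\ell$ has gradient $P_\ell$, and $\bar S_\star=E\psi(u)+P_\star$. So $P_\ell$ and $P_\star$ are $O(1)$, and their slopes force
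$$\sum_a\beta_{\ell,a}=1/K+O(K^{-4}),\qquad\beta_\star=\theta+O(K^{-4}).$$
These quantities sum to $r_0+O(K^{-3})$. The norm bound then shows that $|\beta_0|$ and the total negative mass of the label coordinates are $O(\epsilon)$. Rescaling the positive part in each block, we can write the label coordinates as $x+d$, with $x\in\mathcal X$ and $\|d\|_1=O(\epsilon)$.

Put $v=\beta_\star+\varsigma\tau\beta_0+Z(x)$, so that $u=v+Z(d)$. We have $E\{w_{\ell,a}\psi(u)\}=\bar S_{\ell,a}-\bar S_{\ell,0}=O(\tau^2)$. By (8), $E\{w_{\ell,a}\psi(v)\}$ and $E\{w_{\ell,a}F''(v)\}$ are also $O(\tau^2)$. Summing these bounds against $d$ and using (6),
$$
|E\psi(u)-E\psi(v)|\le|E\{F''(v)Z(d)\}|+\kappa E[\{\psi(u)-\psi(v)\}Z(d)]=O(\epsilon\tau^2).
$$
Also $v=\theta+Z(x)+O(\epsilon\tau)$. Hence (9) gives
$$\bar S_0=\varsigma\tau E\psi(u)+P_0(\beta_0)=-\Lambda_0-\{\mu'-\mu q(x)\}\tau^3+O(c_1\tau^3)+o(\tau^3).$$
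By Step 1, $\mu'-\mu q(x)$ is at least a positive constant, whereas $3\epsilon\Lambda_0=3Ac_1\tau^3$. For small $c_1$ and $\tau_0$ we get $\bar S_0<-(1+3\epsilon)\Lambda_0$, contradicting (11).

*Step 5: removing the weights.* There are $T=s2^K+4K+4$ weighted rows, of total weight $O(K^5)$, and $p\le2+2K(2^s+1)$. Take an integer $n$ between $T^4\log p$ and $2T^4\log p$, define $\lambda,\gamma$ by (A4), and put $\omega=(\lambda+\gamma r_0)/\Lambda_0$. Then $\omega=O(K/T)$, and $n\omega$ is at least a constant times $T^2$.

Replace a row of weight $\pi$ by a number of copies within one of $n\omega\pi$. These numbers are computable by (A2). Since $T\ge2^K$, this uses at most $n$ rows, and we fill the rest with zero rows. For every $\beta$,
$$\|S(\beta)/\omega-\bar S(\beta)\|_\infty\le TBL/(n\omega)=O(\sqrt K/T)\le\tau^4.$$
Now (10) gives a feasible point of norm $r_0$, which proves (i). Step 4 and $\tau^4\le\epsilon\Lambda_0$ prove (ii). The size of the dataset and the time to build it are $2^{O(s+K)}$. ∎

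### A.8 Proof of Theorem 2.3.1

Take $R^*=r_0$. Given a formula, run the supposed algorithm on the dataset of Lemma 2.3.1, stopping it at its time bound. In the satisfiable case a $c_1\tau$-solution has norm at most $(1+c_1\tau)r_0$ and gradient at most $(1+c_1\tau)(\lambda+\gamma r_0)$. In the far case, every vector within that norm has gradient above $(1+2c_1\tau)(\lambda+\gamma r_0)$. Checking the output numerically therefore distinguishes the two cases.

(i) Take $K=\lfloor c_1B/\epsilon\rfloor^2$. For small $c$ we have $\epsilon\le c_1\tau\le2\epsilon$ and $\tau\le\tau_0$. Since $B^2/\epsilon^2\le4K/c_1^2$, the total time is $2^{O((c+1/K)(N+K^2))}$. Here $K$ does not depend on $N$, and $1/K=O(c^2)$. For small enough $c$ the time is $O(2^{c_0N})$, contradicting Gap-ETH.

(ii) Map a formula of size $N_0$ to a regular one with $N=N_0\log^{O(1)}N_0$ variables, as in Section 2.3. Take $B=1$, $K=\lceil N^{1/4}\rceil^2$ and $\epsilon=c_1/\sqrt K$. Then $np=2^{O(\sqrt N)}$, and the total time is $2^{O(N/\log^CN)}$. For large $C$ this is $2^{o(N_0)}$, contradicting ETH. ∎
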